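# Measure Less, Learn Less: Regret Bounds for Self-Supervised Feature Acquisition from Partial References

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised feature acquisition trains a policy to recover a frozen encoder's full-view representation from $k$ of $d$ views. If each of the $n$ training instances reveals only $r<d$ views, this target is never observed. We bound the resulting regret for encoders that pool bounded $m$-dimensional view features and apply a Lipschitz head, with $m\ge2$ and $k\le r/2$. For mean pooling, $r\le0.9d$, a finite policy class and $n$ above an explicit threshold, the minimax regret is, up to universal constants,

$$\min\Big\{\frac1{\sqrt r},\ \sqrt{\frac{m}{r\log n}}+\frac{\sqrt m}{r}\Big\}.$$

The lower bound holds even when the learner chooses the training views adaptively and some fixed panel of $k$ views recovers the representation exactly. A reweighted reference is minimax optimal unless $n$ is exponential in $m$. Beyond that point, a signed mixture of references is optimal. We also treat sum pooling and all $r<d$, where our bounds differ by at most a factor $O(\sqrt{\log d})$.

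## 1 Introduction

Jain, Bleistein, Deplancke and Bunne [1] propose to learn acquisition policies without labels. Their method, ECHO-$k$, rewards a policy for moving the embedding of the acquired views toward the embedding of all views. However, the costs that limit measurement at deployment also limit it during training. They therefore allow a *partial reference*: the embedding of whichever views a training instance has.

In their experiments, performance degrades gradually as 10% to 50% of the reference is masked. They leave open where partial references fail, and how structured missingness affects them. We ask: *if no training instance is fully measured, how well can any method learn to recover the full representation?*

Existing guarantees do not answer this question. The theory in [1] assumes a known distribution. In supervised acquisition from incomplete data the label is still observed, and regret vanishes with enough instances [2]. Here the target itself depends on the missing views. The closest statistical results concern populations of binomial parameters in fixed dimension [3, 4], whereas dimension is decisive in our problem (see Related Work in §B).

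**Contributions.** Our results concern the pooled encoders of §2.

1. We locate two failures of the masked reference. For orthogonal linear features and squared loss, it reverses the ranking of policies once more than half the views are masked. Without orthogonality, it can incur constant regret at any fixed masking rate (Proposition 3.1).
2. We prove a regret lower bound for every learner that reads at most $r$ views per instance. It is explicit in all parameters and does not vanish as $n\to\infty$ (Theorem 3.3).
3. We construct a reward that attains this bound on finite policy classes, given enough instances, whenever $r\le0.9d$ or $\log n\le m+\min\{r,d-r\}$ (Theorem 4.2 and Corollary 4.3).
4. We show that the upper bound is dimension-free for linear heads. The dimension dependence is thus a consequence of nonlinearity.

## 2 Acquisition from Partial References as a Minimax Problem

**Setup.** An instance $x=(x_1,\dots,x_d)$ is drawn from an unknown distribution $\mu$. Known view encoders produce features $v_j=\Phi_j(x_j)$ in the Euclidean unit ball of $\mathbb R^m$. A known 1-Lipschitz head $h$ maps $\mathbb R^m$ to a Euclidean space. A nonempty set $P\subseteq[d]$ has representation $z(P)=h(v(P))$, where

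$$v(P)=\frac1{|P|}\sum_{j\in P}v_j\quad\text{(mean pooling)}\qquad\text{or}\qquad v(P)=\frac1d\sum_{j\in P}v_j\quad\text{(sum pooling)}.$$

We write $\bar v=v([d])$ and $z^\star=h(\bar v)$. For bounded inputs and up to scaling, sum pooling includes the linear encoder of [1]. It also includes multilayer perceptrons with Lipschitz activations applied to a masked input and its mask.

**Objective.** A policy $\pi$ adaptively acquires a set $P_\pi(x)$ of $k$ views. Its loss is the unsquared representation error on which the ECHO-$k$ reward is built:

$$\mathcal L_\mu(\pi)=\mathbb E\|z(P_\pi(x))-z^\star\|.$$

The regret of a learned policy $\hat\pi$ against a class $\Pi$ of deterministic policies is $\mathbb E\mathcal L_\mu(\hat\pi)-\min_{\pi\in\Pi}\mathcal L_\mu(\pi)$.

**Training data.** The learner receives $n$ independent instances and sees a set $R$ of at most $r$ views of each, where $2k\le r<d$.

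- In the *passive* protocol, $R$ is a uniformly random $r$-subset, independent of $x$.
- In the *active* protocol, the learner chooses views one at a time, using everything it has seen.

An active learner can simulate any masks that are independent of the data. Lower bounds for it therefore cover such structured patterns as cohorts that lack entire assays.

**Notation.** All maps are measurable, logarithms are natural, and $c,C>0$ denote universal constants. Let $\kappa=1$ for mean pooling and $\kappa=k/d$ for sum pooling. Since $\|v(P_\pi)\|\le\kappa$, regret never exceeds $2\kappa$. Define

$$u=\min\{r,d-r\},\qquad \sigma=\sqrt{\frac{d-r}{rd}},\qquad \varepsilon_m(L)=\min\Big\{\kappa,\ \sigma\sqrt{\frac m{m+L}}\Big\}.$$

## 3 Theoretical Guarantees

### 3.1 Where the Masked Reference Fails

We first examine the use of $z(R)$ in place of $z^\star$. To isolate its bias, we grant unlimited data and let the policy acquire any view.

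**Proposition 3.1.** *Consider sum pooling. Let $R$ be a uniform $r$-subset independent of $x$, and put $q=r/d$.*

*(i) If $h$ is linear and the vectors $h(v_j)$ are always pairwise orthogonal, then every policy satisfies*

$$\mathbb E\|z(P_\pi)-z(R)\|^2=(1-q)\,\mathbb E\|z^\star\|^2+(2q-1)\,\mathbb E\|z(P_\pi)-z^\star\|^2 .$$

*(ii) There is an example with $m=1$ and $h$ the identity in which some policy has zero loss, but every minimizer of $\mathbb E|z(P_\pi)-z(R)|$ has loss at least $((1-q)k-\sqrt k/2)/d$.*

In (i), the training objective is uninformative at exactly 50% masking, and it prefers the worst policy beyond that rate. In (ii), regret stays constant as $d$ grows with $k/d$ and $q$ fixed.

### 3.2 A Regret Lower Bound for Every Learner

These failures belong to one particular reward. The obstruction that applies to all rewards is that two distributions can look alike on $r$ views while their pooled features lie far apart.

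**Lemma 3.2.** *Let $p,n,r,u\ge1$ be integers, $b=r+u$, and $L=\min\{\log n,\,u\log(eb/u)\}$. There are two distributions $\mathbb P_\pm$ on sequences $a_1,\dots,a_b\in\mathbb R^p$ with $\|a_j\|\le1/2$ such that:*

*(a) the two supports of $\sum_ja_j$ are at distance at least $c\sqrt{up/(p+L)}$;*

*(b) for every randomized adaptive procedure reading at most $r$ of the vectors, the two transcript distributions are within total variation $1/(2(n+1))$.*

**Proof outline.** (i) We build two densities on a torus with distant supports and equal low-order marginals. (ii) We tilt independent vectors so that their rescaled sum, modulo one, lies in one of these supports. The unread vectors then conceal which one. (iii) We choose a head for which this hidden bit determines the correct panel. Full proofs are in §C.

**Theorem 3.3.** *Let $m\ge2$, $2\le2k\le r<d$ and $n\ge1$, and fix either pooling rule. There exist an encoder with a scalar head, distributions $\mu_\pm$, and fixed $k$-view panels $P_\pm$ with $\mathcal L_{\mu_\pm}(P_\pm)=0$, such that every active learner satisfies*

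$$\max_{\pm}\ \mathbb E\,\mathcal L_{\mu_\pm}(\hat\pi)\ \ge\ c\,\varepsilon_m\Big(\min\Big\{\log n,\ u\log\frac{ed}{d-r}\Big\}\Big).$$

*The learner may output any randomized policy, and may replace $z(P)$ by any prediction computed from the acquired views.*

The bound applies to imputation, generative modeling and any redesign of the reward. Since the comparator has zero loss, Jensen's inequality gives the square of this bound for the squared representation loss.

## 4 Methodology

### 4.1 From Single References to Signed References

Suppose a policy acquires $P\subseteq R$. The *reweighted reference* is $h(\tilde v)$, where

$$\tilde v=\frac1d\sum_{j\in P}v_j+\frac{d-k}{d(r-k)}\sum_{j\in R\setminus P}v_j .\tag{1}$$

It has error $O(\sigma)$, which matches Theorem 3.3 when $\log n=O(m)$.

For larger $n$, we use the fact that a reward only needs small bias, since its noise averages out across instances. The following lemma trades one for the other.

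**Lemma 4.1 (Signed reference).** *Let $J\ge0$ be an integer, $K=14m2^J$ and $s>0$. For every 1-Lipschitz $f:\mathbb R^m\to\mathbb R$ there is a function $G$ of $K$ points such that, everywhere,*

$$\Big|G(X_1,\dots,X_K)-f\Big(\frac1m\sum_{l\le m}X_l\Big)\Big|\le s\,e^{2K}.$$

*If the $X_l$ are i.i.d. from any finitely supported distribution with mean $\theta$, then*

$$|\mathbb EG-f(\theta)|\le900\,\frac{s\sqrt m}{K}\,\max\Big\{1,\frac{\mathbb E\|X_1-\theta\|^2}{s^2}\Big\}.$$

*Moreover, $G$ is the integral of $f$ against a signed measure that depends measurably on the points and does not depend on $f$.*

The construction imitates a bootstrap with about $K^2/m$ draws while using only $K$. Exponential bootstrap weights make this possible, because the characteristic function is then uniformly close to a low-degree polynomial in the sampling distribution (Lemma D.2).

### 4.2 Learning Policies from Partial References

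**Reward.** We *replay* a policy on an instance as follows. In the passive protocol, a replay succeeds if every requested view is available, which has probability $\alpha=\binom rk/\binom dk$. In the active protocol, the learner runs a uniformly chosen policy from $\Pi$ and then reads $r-k$ further random views. Each policy is then replayed with probability $\alpha=1/|\Pi|$. Each replay is scored with the reweighted or signed reference.

**Optimization.** The learner sums each policy's scores, divides by $\alpha n$, and returns the policy with the smallest estimated loss.

**Theorem 4.2.** *Let $m\ge1$ and $2\le2k\le r<d$. Consider any encoder from §2, any finite class $\Pi$, and either protocol. If*

$$n\ge(d/\alpha)^4\log^2(2|\Pi|),\tag{2}$$

*then some learner has regret at most $C\varepsilon_m(\min\{\log n,u\})$ for every $\mu$. If $h$ is linear, $\varepsilon_m$ may be replaced by $\varepsilon_1$. Under (2), the reweighted reference alone gives regret at most $C\min\{\kappa,\sigma\}$.*

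Define the minimax regret as the supremum over encoders and classes of at most $M\ge2$ policies of the best learner's worst-case regret over $\mu$. Applying Theorem 3.3 with $\Pi=\{P_+,P_-\}$ gives the following.

**Corollary 4.3.** *Let $m\ge2$ and $2\le2k\le r<d$, and suppose (2) holds for $|\Pi|=M$. Up to universal constants, the minimax regret equals*

$$\min\Big\{\kappa,\ \frac1{\sqrt r},\ \sqrt{\frac m{r\log n}}+\frac{\sqrt m}r\Big\}\qquad\text{if }r\le0.9d,$$

*and it equals $\varepsilon_m(\log n)$ for every $r<d$ if $\log n\le m+u$.*

In the first case $u\asymp r$, $\sigma\asymp r^{-1/2}$ and $\log\frac{ed}{d-r}\asymp1$. In the second, $m+\min\{\log n,u\}\asymp m+\log n$. For mean pooling with $m\le r\le0.9d$, the corollary gives three regimes:

| Training size, subject to (2) | Minimax regret | Attained by |
|---|---|---|
| $\log n\le m$ | $1/\sqrt r$ | reweighted reference |
| $m\le\log n\le r$ | $\sqrt{m/(r\log n)}$ | signed reference |
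| $\log n\ge r$ | $\sqrt m/r$ | signed reference |

## 5 Conclusion

For pooled encoders, partial references carry a worst-case cost that no acquisition algorithm can remove. Reweighting the observed views already reaches this limit when $\log n=O(m)$. Improving on it by a large factor $A$ requires $\exp(\Omega(A^2m))$ instances, and eventually more instances stop helping. Further worst-case gains then require more views per training instance.

# Appendix

## A Impact and Limitations

The results quantify the choice between collecting more instances and measuring each one more completely. They are worst-case statements. The hard head is Lipschitz but need not be a small network, and we do not claim that pretrained models behave like it. The upper bound concerns the unnormalized terminal error, does not cover general transformers, and is not computationally efficient.

One regime remains open. If $r>0.9d$ and $\log n>m+d-r$, our bounds can differ by a factor of order $\sqrt{\log(ed/(d-r))}$.

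## B Related Work

**Acquisition from incomplete data.** Jain et al. [1] introduce partial references and study them empirically. Rezvan et al. [2] give sample complexity bounds for supervised acquisition under independent missingness. Replaying policies with inverse-probability weights is an established evaluation technique [6].

**Populations of parameters.** Given $t$ tosses of each of $n$ coins, the distribution of their biases can be learned to Wasserstein error $\Theta(1/t)$ for large $n$ [3], and $\Theta(1/\sqrt{t\log n})$ in an intermediate range [4]. Multivariate versions appear in [3, 5]. Our rates have the same form for constant $m$. We obtain the sharp joint dependence on $m$ and $n$ for policy regret, with arbitrarily dependent views and adaptive reads. Pairing polynomial approximation with moment matching goes back at least to [7].

**Quantum mean estimation.** Cornelissen et al. [8] estimate an $m$-dimensional mean from $K>m$ quantum queries with error $\sqrt{m\operatorname{tr}\Sigma}/K$, up to logarithms. Through the polynomial method [9], this suggested the rate in Lemma 4.1. Our proof is classical and loses no logarithms. The unit-circle encoding in Lemma D.2 is borrowed from [10]. That lemma is an analogue of the approximation of monomials in [11], and its truncation step is classical [12].

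**Secret sharing.** Distributions with equal low-order marginals are studied in [13]. Lemma 3.2 adds a Euclidean separation between sums. One of its two constructions uses the standard random disperser [14].

## C Proofs

### C.1 Proof of Proposition 3.1

(i) Fix $x$, and put $P=P_\pi(x)$ and $E_j=\|h(v_j)\|^2/d^2$. By orthogonality,

$$\mathbb E_R\|z(P)-z(R)\|^2=(1-q)\sum_{j\in P}E_j+q\sum_{j\notin P}E_j=(1-q)\sum_jE_j+(2q-1)\sum_{j\notin P}E_j.$$

Now average over $x$.

(ii) Let $k$ features equal $1$ and the other $d-k\ge k$ equal $0$. A panel with $i$ ones has loss $(k-i)/d$. Its training objective is $\mathbb E|i-H|/d$, where $H$ is hypergeometric with mean $qk$ and variance at most $k/4$. Every minimizer is a median of $H$. A median lies within one standard deviation of the mean, so $i\le qk+\sqrt k/2$. ∎

### C.2 Proof of Lemma 3.2

Take the densities $g_\pm$ and the constant $c_0$ from Lemma D.1. We will choose $\omega\in(0,1]$ and sets $N_1,\dots,N_b\subseteq[p]$ of size at most $w$.

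Under a base law $\mathbb P_0$, let the entries $U_{ji}$ be independent and uniform on $[-\frac12,\frac12]$ for $i\in N_j$, and zero otherwise. Define

$$a_j=\frac{U_j}{\sqrt w},\qquad\vartheta=\omega\sum_jU_j\bmod1,\qquad d\mathbb P_\pm=\frac{g_\pm(\vartheta)}{Z_\pm}\,d\mathbb P_0,$$

where $Z_\pm=\mathbb E_0g_\pm(\vartheta)$ is shown below to be positive. Then $\|a_j\|\le1/2$. Reduction modulo one does not increase distances, so the two supports of $\sum_ja_j$ are at distance at least

$$c_0\sqrt{p/w}\,/\,\omega.\tag{3}$$

We may assume that the procedure reads exactly $r$ vectors and that its transcript includes its random coins. Under $\mathbb P_0$, given the transcript, the $u$ unread vectors retain their independent laws. In particular, the coordinates of $\vartheta$ are conditionally independent.

Put $H_\pm=\mathbb E_0[g_\pm(\vartheta)\mid\text{transcript}]$. The two transcript laws have densities $H_\pm/Z_\pm$ relative to the base transcript law. If $|H_+-H_-|\le\zeta$, then $|Z_+-Z_-|\le\zeta$, and

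$$\mathrm{TV}\le\frac12\Big(\frac\zeta{Z_+}+Z_-\Big|\frac1{Z_+}-\frac1{Z_-}\Big|\Big)\le\frac\zeta{Z_+}.\tag{4}$$

We give one construction for each term in the definition of $L$.

**Dense construction.** Take $N_j=[p]$, $w=p$, and

$$\omega^2=\min\Big\{1,\ \frac8{up}\log\big(4^{p+1}(n+1)\big)\Big\}.$$

Then (3) is at least $c\sqrt{up/(p+\log n)}$. If $\omega=1$, the phase $\vartheta$ is conditionally uniform, so $H_\pm=Z_\pm=1$ and (b) holds.

Otherwise $u\ge u\omega^2\ge8\log4>11$. Write the conditional density of $\vartheta_i$ as $1+e_i$. We use the inequality $|\sin y/y|\le(1+y^2/3)^{-1/2}$, which follows from $\csc^2y\ge y^{-2}+1/3$. Summing Fourier coefficients gives

$$\|e_i\|_\infty\le\sum_{l\ne0}(1+3l^2\omega^2)^{-u/2}\le(1+3\omega^2)^{-u/4}\sum_{l\ne0}\frac4{3ul^2\omega^2}\le e^{-u\omega^2/4}=:\eta.$$

The second step uses Bernoulli's inequality. The third uses $1+3\omega^2\ge e^{\omega^2}$ and $4\pi^2/9<11$.

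Since $\eta\le1/2$, we have $H_\pm\ge2^{-p}$ and hence $Z_\pm\ge2^{-p}$. Moreover,

$$H_+-H_-=\sum_{I\subseteq[p]}\int(g_+-g_-)\prod_{i\in I}e_i .$$

Terms with $|I|\le p/2$ vanish by Lemma D.1. Every other term has absolute value at most $2\eta^{p/2}$. By (4),

$$\mathrm{TV}\le2\cdot4^p\,e^{-u\omega^2p/8}=\frac1{2(n+1)}.$$

**Sparse construction.** Take $\omega=1$ and $w_0=\lceil\log_2(eb/u)+p/u\rceil+1$. Form each $N_j$ from $w_0$ independent uniform draws from $[p]$. The probability that some $u$ of these sets have a union of size at most $p/2$ is at most

$$\binom bu2^p2^{-uw_0}<1.$$

Fix a choice for which this does not happen. Add at most $\lceil p/b\rceil\le w_0$ coordinates to each set so that the sets cover $[p]$, and put $w=2w_0$.

Now $\vartheta$ is uniform under $\mathbb P_0$, so $Z_\pm=1$. Given the transcript, more than $p/2$ of its coordinates are independent and uniform, and the rest are fixed. Lemma D.1 gives $H_+=H_-$, so the transcript laws coincide. Finally, (3) is at least $c\sqrt{up/(p+u\log(eb/u))}$.

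Choosing the better construction proves the lemma. ∎

### C.3 Proof of Theorem 3.3

Put $p=m-1$ and $b=\min\{d,2r\}=r+u$. Then

$$\sigma\le\frac{2\sqrt u}b,\qquad \log\frac{eb}u\le2\log\frac{ed}{d-r}.$$

Draw $(a_1,\dots,a_b)$ from $\mathbb P_\pm$ in Lemma 3.2. Copy each vector into $\lfloor d/b\rfloor$ fixed views, and set the remaining views to zero. This defines $\mu_\pm$. Reading $r$ views reveals at most $r$ of the vectors.

Choose disjoint $k$-sets $P_\pm$. Let $s_j=\pm\frac12$ on $P_\pm$ and $s_j=0$ elsewhere, and set $\Phi_j(x_j)=(s_j,x_j)$. These features lie in the unit ball. The first coordinate of $\bar v$ is $0$, and that of $v(P_\pm)$ is $\pm\kappa/2$.

Let $A_\pm$ be the union of the hyperplane $\{y_1=\pm\kappa/2\}$ and the support of $\bar v$ under $\mu_\pm$. Since $\lfloor d/b\rfloor/d\ge1/(2b)$ and $p\ge m/2$,

$$2\Delta:=\operatorname{dist}(A_+,A_-)\ge\min\Big\{\frac\kappa2,\ \frac c{2b}\sqrt{\frac{up}{p+L}}\Big\}\ge c'\varepsilon_m\Big(\min\Big\{\log n,u\log\frac{ed}{d-r}\Big\}\Big).$$

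The head

$$h(y)=\max\{\Delta-\operatorname{dist}(y,A_+),\,-\Delta\}$$

is 1-Lipschitz and equals $\pm\Delta$ on $A_\pm$. Under $\mu_\pm$, therefore, $z^\star=z(P_\pm)=\pm\Delta$ almost surely.

Let $Y$ be the learned policy's prediction on a fresh instance. It is computed from at most $r$ reads of each of $n+1$ independent instances. Change their laws from $\mu_+$ to $\mu_-$ one at a time, treating the other instances as internal randomness. By Lemma 3.2(b), the two laws of $Y$ are within total variation $1/2$.

Since $|y-\Delta|+|y+\Delta|\ge2\Delta$ for all $y$, integrating against the minimum of these two laws gives

$$\mathbb E_+|Y-\Delta|+\mathbb E_-|Y+\Delta|\ge\Delta.$$

One of the two losses is therefore at least $\Delta/2$. ∎

### C.4 Proof of Lemma 4.1

By rescaling, assume $s=1$. Let $\nu$ be the sampling distribution and $\beta=\max\{1,\mathbb E\|X_1-\theta\|^2\}$. Polynomials in $\nu$ are defined in §D.2. For $0\le j\le J$, put

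$$\tau_j=\frac{2^{j-J}}{\sqrt m},\qquad\lambda_j=\tau_j^{-2},\qquad\rho_j=4^j\tau_j=8^j\tau_0,\qquad A_j=5m(j+1).$$

**Step 1: An ideal estimator.** Let $Y_J$ be the mean of the first $m$ samples. For $j<J$, define

$$Y_j=Y_J+\frac1{\lambda_j}\sum_{l=1}^{M_j}E_{jl}(X_{jl}-Y_J)+\frac{\tau_j}{\sqrt m}\,\gamma_j.$$

Here $M_j\sim\mathrm{Poisson}(\lambda_j)$, $E_{jl}\sim\mathrm{Exp}(1)$, $X_{jl}\sim\nu$ and $\gamma_j\sim\mathcal N(0,I_m)$ are fresh and independent. They appear only in the analysis.

Given $Y_J$, each $Y_j$ with $j<J$ has mean $\theta$. The compound Poisson variance formula gives

$$\mathbb E\|Y_j-\theta\|^2=\frac2{\lambda_j}\mathbb E\|X_{j1}-Y_J\|^2+\tau_j^2\le5\beta\tau_j^2.$$

The final bound also holds for $j=J$.

Start at $Y_J$ and move successively to $Y_{J-1},\dots,Y_0$. If a proposed move has $\|Y_j-Y_{j+1}\|>\rho_j$, stop at $Y_{j+1}$. Call the endpoint $Y$. By Cauchy–Schwarz,

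$$\begin{aligned}\mathbb E\|Y-\theta\|&\le\mathbb E\|Y_0-\theta\|+\sum_{j<J}\frac{\mathbb E\big[\|Y_{j+1}-\theta\|\,\|Y_j-Y_{j+1}\|\big]}{\rho_j}\\&\le3\beta\tau_0+\sum_{j<J}\frac{30\beta\tau_j^2}{\rho_j}\le63\beta\tau_0.\end{aligned}\tag{5}$$

Now fix $Y_J=y_*$, and let $p_j$ be the conditional density of $Y_j$. Define $V_0=0$ and

$$V_{j+1}(y)=\int_{\|y'-y\|\le\rho_j}\big[f(y')-f(y)+V_j(y')\big]\,p_j(y')\,dy'.\tag{6}$$

Then $\mathbb E[f(Y)\mid Y_J=y_*]=f(y_*)+V_J(y_*)$. By induction, both the bracket in (6) and $V_{j+1}$ are bounded in absolute value by $\rho_0+\dots+\rho_j\le2\rho_j$.

**Step 2: Polynomial approximation.** Fourier inversion gives

$$p_j(y)=(2\pi)^{-m}\int e^{-i\langle\xi,y-y_*\rangle-\tau_j^2\|\xi\|^2/(2m)}\exp\Big(\lambda_j\int\frac{ia_\xi}{1-ia_\xi}\,d\nu\Big)d\xi,$$

where $a_\xi(x)=\langle\xi,x-y_*\rangle/\lambda_j$. Replace the last exponential by the polynomial of Lemma D.2 with $A=A_j$, and take the real part of the integral.

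The result $\tilde p_j(y)$ is a polynomial in $\nu$ of degree at most $A_j+\sqrt{A_j\lambda_j}$, and

$$\|p_j-\tilde p_j\|_\infty\le e^{-A_j}\big(m/(2\pi\tau_j^2)\big)^{m/2}.$$

A ball of radius $\rho_j$ has volume at most $(2\pi e\rho_j^2/m)^{m/2}$. Over any such ball,

$$\int|p_j-\tilde p_j|\le e^{-A_j}e^{m/2}4^{jm}\le16^{-j-1}=:\delta_j.$$

Define $\tilde V_j$ by (6) with $\tilde p_j$ in place of $p_j$. Then

$$\|\tilde V_{j+1}-V_{j+1}\|_\infty\le(1+\delta_j)\|\tilde V_j-V_j\|_\infty+2\rho_j\delta_j,$$

and consequently

$$\|\tilde V_J-V_J\|_\infty\le e^{1/15}\sum_j2\rho_j\delta_j\le\tau_0.\tag{7}$$

Degrees add along the recursion. Hence $F(\nu):=\tilde V_J(y_*)$ is a polynomial of degree at most

$$\sum_{j<J}\Big(5m(j+1)+m\sqrt{5(j+1)}\,2^{J-j}\Big)\le13m2^J=:D.$$

Here we used $J(J+1)\le\frac32 2^J$ and $\sum_{j\ge0}(j+1)2^{-j}=4$.

Neither (7) nor the bound on $V_J$ depends on the variance of $\nu$. Thus $|F(\nu)|\le8^J\tau_0\le4^J$ for *every* finitely supported $\nu$.

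**Step 3: Polarization.** Since $m+D\le K$, we have $D$ further samples $X'_1,\dots,X'_D$. For nonempty $I\subseteq[D]$, let $\nu_I$ be the empirical distribution of $(X'_l)_{l\in I}$. Set

$$G=f(y_*)+\frac1{D!}\sum_{\varnothing\ne I\subseteq[D]}(-1)^{D-|I|}\,|I|^D\,F(\nu_I).$$

The quantity $|I|^DF(\nu_I)$ is the sum of a kernel of $F$ over all maps $[D]\to I$. Inclusion–exclusion retains only the permutations of $[D]$. The second term of $G$ is therefore the symmetrized kernel, and its conditional expectation is $F(\nu)$.

By (5) and (7),

$$|\mathbb EG-f(\theta)|\le64\beta\tau_0=896\,\beta\sqrt m/K.$$

Also $|G-f(y_*)|\le2^DD^D4^J/D!\le(2e)^D4^J\le e^{2K}$. Every operation applied to $f$ is a point evaluation, an integral over a ball against a bounded measurable function, or a finite linear combination. This gives the signed measure. ∎

### C.5 Proof of Theorem 4.2

Fix $x$ and $\pi$, and put $P=P_\pi(x)$. In either protocol, the learner can tell whether $\pi$ was replayed, and this event has probability $\alpha$ for every $x$. Given the event, $R\setminus P$ is a uniform $(r-k)$-subset of $[d]\setminus P$.

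The function $f(y)=\|z(P)-h(y)\|$ is then known to the learner. It is 1-Lipschitz and at most $2$ on the unit ball, and $f(\bar v)$ is the policy's loss on $x$.

Put $L=\min\{\log n,u\}$ and $B=\sigma\sqrt{m/(m+L)}$. We construct a score $G$ satisfying

$$|\mathbb EG-f(\bar v)|\le CB,\qquad|G|\le3n^{1/4},\tag{8}$$

where the expectation is conditional on $x$ and the replay. Let $u'=\min\{r-k,d-r\}\ge u/2$ and $\Lambda=\min\{u',(\log n)/12\}\ge L/12$.

**Case 1: $\Lambda<14m$.** Take $G=f(\tilde v)$, with $\tilde v$ from (1). This vector lies in the unit ball and has mean $\bar v$. The variance formula for sampling without replacement gives

$$\mathbb E\|\tilde v-\bar v\|^2\le\Big(\frac{d-k}d\Big)^2\frac{d-r}{(r-k)(d-k-1)}\le4\sigma^2.$$

The bias is at most $2\sigma$. Since $L<168m$, (8) follows.

**Case 2: $\Lambda\ge14m$.** Choose $K=14m2^J\in(\Lambda/2,\Lambda]$, so that $K\ge c(m+L)$. Draw a uniform $u'$-subset $T_0$ of $R\setminus P$, and put $T=T_0\cup([d]\setminus R)$. All views outside $T$ are observed, and $|T|\le2(d-r)$. By symmetry, given $T$, the set $T_0$ is a uniform $u'$-subset of $T$.

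Draw $u'$ independent uniform indices from $T$, and relabel their distinct values by a uniformly random injection into $T_0$. Given $T$, this is a uniformly random injection into $T$. The relabeled indices are therefore still independent and uniform on $T$, and all of them are observed.

Split them into $K$ batches of size $\lfloor u'/K\rfloor\ge u/(4K)$, discarding any remainder. Define

$$X_l=\frac1d\sum_{j\notin T}v_j+\frac{|T|}d\cdot(\text{mean feature of batch }l).$$

Given $x$ and $T$, these points are i.i.d., finitely supported, lie in the unit ball, and have mean $\bar v$. Moreover,

$$\mathbb E\|X_l-\bar v\|^2\le\frac{16K(d-r)^2}{d^2u}\le16K\sigma^2,$$

because $r(d-r)\le du$.

Apply Lemma 4.1 with $s=4\sigma\sqrt K$. The bias is at most $3600\,\sigma\sqrt{m/K}\le CB$. Since $\sigma\le1$,

$$|G|\le2+4\sqrt Ke^{2K}\le2+e^{3K}\le3n^{1/4}.$$

This proves (8).

**Selecting a policy.** Let $\hat{\mathcal L}(\pi)$ be the average over instances of $\alpha^{-1}G\,\mathbf 1\{\pi\text{ is replayed}\}$. Its bias is at most $CB$. Hoeffding's maximal inequality and (2) give

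$$\mathbb E\max_{\pi\in\Pi}\big|\hat{\mathcal L}(\pi)-\mathbb E\hat{\mathcal L}(\pi)\big|\le\frac{3n^{1/4}}\alpha\sqrt{\frac{2\log(2|\Pi|)}n}\le\frac5d.$$

Also $B^2\ge\sigma^2/(2u)\ge1/(2d^2)$. The minimizer of $\hat{\mathcal L}$ thus has regret at most $CB$, and regret is always at most $2\kappa$. Using the score from Case 1 for every $n$ gives the claim about the reweighted reference.

**Linear heads.** For a standard Gaussian vector $\gamma$,

$$f(\bar v)=\sqrt{\pi/2}\ \mathbb E_\gamma\big|\langle\gamma,h(\bar v)-z(P)\rangle\big|.$$

Repeat the argument with $m=1$ in the definitions of $B$, $K$ and the two cases. Case 1 is unchanged. In Case 2, apply the scalar version of Lemma 4.1 to the absolute value function and the samples $\langle\gamma,h(X_l)-z(P)\rangle$. Then average over $\gamma$ and multiply by $\sqrt{\pi/2}$.

By linearity, these samples have mean $\langle\gamma,h(\bar v)-z(P)\rangle$. Their variance, averaged over $\gamma$, is at most $s^2$. The maximum in Lemma 4.1 therefore has average at most $2$, and the bias is at most $C\sigma/\sqrt K$. The score is bounded by $2+8\sqrt Ke^{2K}\le3n^{1/4}$. Hence (8) holds with $m=1$, and the selection step is unchanged. ∎

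## D Technical Lemmas

### D.1 Technical Lemma 1: Separated Densities with Equal Marginals

**Lemma D.1.** *For every $p\ge1$ there are probability densities $g_\pm$ on $(\mathbb R/\mathbb Z)^p$ whose marginals agree on every set of at most $p/2$ coordinates, and whose supports are at Euclidean distance at least $c_0\sqrt p$, where $c_0=1/1028$.*

*Proof.* Let $Q=257$. A Hamming ball of radius $p/4$ in $\mathbb Z_Q^p$ has at most $2^pQ^{p/4}$ points. Greedy packing gives a set $\mathcal C$ with pairwise Hamming distances above $p/4$ and

$$|\mathcal C|\ge2^{-p}Q^{3p/4}>2^pQ^{p/2}.$$

The functions that depend on at most $p/2$ coordinates span a space of dimension at most $2^pQ^{p/2}$. Some nonzero signed measure on $\mathcal C$ therefore annihilates all of them. Its positive and negative parts have equal mass, since constants are among these functions. After normalization, they are disjointly supported distributions with the required marginals.

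Replace each atom $y$ by the uniform density on the cube of side $1/(2Q)$ centered at $y/Q$. This preserves equality of marginals. Points in distinct cubes differ by at least $1/(2Q)$ in more than $p/4$ coordinates, so their distance is at least $\sqrt p/(4Q)$. ∎

### D.2 Technical Lemma 2: Low-Degree Approximation of the Bootstrap

A function $F$ of a finitely supported probability measure $\nu$ is a *polynomial of degree at most $D$* if $F(\nu)=\int\phi\,d\nu^{\otimes D}$ for a measurable kernel $\phi$. Degrees add under multiplication.

**Lemma D.2.** *Let $\lambda,A>0$ and $a:\mathbb R^m\to\mathbb R$. There is a complex polynomial $F$ of degree at most $\sqrt{A(A+\lambda)}$ such that, for every finitely supported $\nu$,*

$$\Big|\exp\Big(\lambda\int\frac{ia}{1-ia}\,d\nu\Big)-F(\nu)\Big|\le e^{-A}.$$

*Its kernel is a bounded continuous function of the values of $a$, determined by $\lambda$ and $A$.*

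*Proof.* Put

$$\eta=\sqrt{\frac A{A+\lambda}},\qquad N=\frac A\eta=\sqrt{A(A+\lambda)},\qquad t=\frac{1-\eta}{1+\eta}\le e^{-2\eta},\qquad W=\frac{\eta+ia}{\eta-ia}.$$

For complex $|\zeta|<1$, define

$$\Psi(\zeta)=\exp\Big(-N\int\frac{1-\zeta W}{1+\zeta W}\,d\nu\Big)=\sum_{j\ge0}\psi_j(\nu)\zeta^j.$$

Since $|W|=1$, the integrand has positive real part, so $|\Psi|\le1$. The expansion

$$\Psi(\zeta)=e^{-N}\exp\Big(-2N\sum_{l\ge1}(-\zeta)^l\int W^l\,d\nu\Big)$$

shows that $\psi_j$ has degree at most $j$, with a kernel that is a polynomial in the values of $W$.

Direct calculation gives

$$\frac{1-tW}{1+tW}=\eta-\frac{1-\eta^2}\eta\cdot\frac{ia}{1-ia}.$$

Because $N\eta=A$ and $N(1-\eta^2)/\eta=\lambda$, the quantity to be approximated is $e^A\Psi(t)$.

Let $D=\lceil N\rceil$ and

$$F=e^A\sum_{j<D}(t^j-t^{2D-j})\psi_j.$$

Its degree is at most $D-1\le N$, and

$$e^A\Psi(t)-F=e^At^D\sum_{j\ge0}t^{|j-D|}\psi_j.$$

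For $0<\varrho<1$, the sum $\sum_jt^{|j-D|}\psi_j\varrho^j$ is the average of $e^{-iD\varphi}\Psi(\varrho e^{i\varphi})$ against the Poisson kernel of radius $t$. Its modulus is therefore at most one. Letting $\varrho\uparrow1$ bounds the error by $e^At^D\le e^{A-2\eta N}=e^{-A}$. ∎
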